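\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\cut}{\mathrm{Cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lag}{\mathcal{L}}

\title{Exact Cheeger and Ratio Graph Cuts in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{data clustering, balanced cut, minimum bisection, random geometric graph, average-case complexity}

\begin{document}

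\begin{abstract}
Optimal Cheeger and ratio cuts of the proximity graph of a random sample converge to optimal cuts of the underlying measure, but they are defined by problems that are NP-hard in general. We show that they can be computed. For samples of a planar Lipschitz domain we give a deterministic polynomial-time algorithm which, with high probability, returns an exactly optimal Cheeger cut, ratio cut and bisection. No cluster structure is assumed. The connectivity radius may lie anywhere between a constant multiple of the connectivity threshold and $n^{-\gamma}$, for any fixed $\gamma>0$. In every dimension we obtain the same conclusion for the Cheeger cut, provided that no optimal continuum cut divides the mass exactly in half. The main step is to list polynomially many candidates for the restriction of an optimal cut to a small square, although the square may contain a power of $n$ points.
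\end{abstract}

\maketitle

\section{Introduction}

A common way to split a data cloud is to join nearby points by edges and to look for a set of vertices with few outgoing edges relative to its size. The Cheeger cut and the ratio cut are two standard formulations. Garc\'ia Trillos, Slep\v{c}ev, von Brecht, Laurent and Bresson \cite{GSBLB} proved that both are consistent: as the sample grows, the optimal graph cuts converge to optimal cuts of the measure being sampled.

This describes the optimal cut without saying how to find it. The problems are NP-hard on general graphs. It is observed in \cite{GSBLB} that they nevertheless appear tractable on sampled data, and also that the descent method \cite{BLUV} used in the experiments there is not guaranteed to reach a global minimizer. We prove that in the plane a global minimizer can be found in polynomial time. This holds for every continuous positive density, including the uniform density on a rectangle, where no partition is planted in the data and the position of the cut at small scales is decided by the noise.

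\medskip
\textbf{Background on the computation of balanced cuts.}
The study of large-sample limits of these cuts began with \cite{ACPP,GSBLB}. M\"uller and Penrose \cite{MP} extended consistency to all radii much larger than the connectivity threshold and to minimum bisection. Rates were obtained in \cite{GMT}.

On general graphs the ratio cut can be approximated within a factor $O(\sqrt{\log n})$ \cite{ARV}, and according to a recent preprint \cite{OAI} every constant factor is NP-hard. Minimum bisection remains NP-hard on unit disk graphs \cite{DM}, where it can be solved in time $2^{O(b)}n^{O(1)}$ if $b$ edges are cut \cite{PSZ}. Exact polynomial algorithms are known for quotient cuts of planar graphs \cite{PP} and for bisection of solid grid graphs \cite{PS}. They rely on planar duality, which is not available for proximity graphs. Exact algorithms for random inputs are known when a small cut is planted \cite{BCLS,Bop}.

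Planar random geometric graphs have served as a benchmark for bisection heuristics since \cite{JAMS}. The closest earlier algorithmic result on them that we know of is the constant-factor approximation of D\'iaz, Penrose, Petit and Serna \cite{DPPS}. The consistency theorems improve the factor to $1+o(1)$, since one can discretize an almost optimal continuum cut. They do not determine the optimal value or an optimal set.

\subsection{Graph partitioning}
Let $D\subset\R^d$, $d\ge2$, be bounded, open and connected, with Lipschitz boundary. Let $\nu$ be a probability measure on $D$ whose density $\rho$ is continuous and positive on $\overline D$. Let $X_n=\{x_1,\dots,x_n\}$ consist of independent samples of $\nu$. The graph $\G_n$ joins two points of $X_n$ if their distance is at most $\veps_n$.

For $Y\subset X_n$ we write $|Y|$ for its cardinality and $\cut(Y)$ for the number of edges between $Y$ and $Y^c=X_n\setminus Y$. The Cheeger and ratio cut problems are
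\begin{equation}\label{P1}
\text{Minimize}\quad \frac{\cut(Y)}{\min(|Y|,|Y^c|)}\quad\text{or}\quad\frac{\cut(Y)}{|Y|\,|Y^c|}\quad\text{over }\emptyset\ne Y\subsetneq X_n .
\end{equation}
Both reduce to the problems with prescribed size
\begin{equation}\label{Pm}
\text{Minimize}\quad \cut(Y)\quad\text{over }Y\subset X_n\text{ with }|Y|=m .
\end{equation}
The case $m=\lfloor n/2\rfloor$ is minimum bisection.

\subsection{Continuum partitioning}
The continuum Cheeger problem is
\begin{equation}\label{P2}
\text{Minimize}\quad\frac{1}{\min(\nu(A),1-\nu(A))}\int_{\partial^*A\cap D}\rho^2\,d\mathcal H^{d-1}
\end{equation}
over sets $A\subset D$ of finite perimeter with $0<\nu(A)<1$. It enters only in our result for general $d$.

\subsection{Computing optimal partitions of data clouds}\mbox{}

\medskip
\textbf{Informal statement of the main results.}
\emph{If $d=2$ and $C\sqrt{\log n/n}\le\veps_n\le n^{-\gamma}$, then with high probability an optimal Cheeger cut, an optimal ratio cut and a minimum bisection of $\G_n$ can be computed exactly in polynomial time. In any dimension, an optimal Cheeger cut can be computed in polynomial time if no solution of \eqref{P2} has mass $1/2$.}
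\medskip

\begin{remark}
In the plane an optimal cut is concentrated along curves, which suggests dynamic programming. However, a square of side $\veps_n$ contains about $k=n\veps_n^2$ points, so a direct dynamic program has $2^{\Theta(k)}$ states. This is superpolynomial throughout the range covered by \cite{GSBLB}. For the radius $\veps_n=n^{-0.3}$ used in the experiments there, it is $2^{\Theta(n^{0.4})}$. Most of our work goes into reducing the number of states to a polynomial.
\end{remark}

\begin{remark}
The exponent of the planar algorithm is very large, and we do not propose it as a practical method. We leave open the exact computation of multiway cuts and, for $d\ge3$, of ratio cuts, of bisections, and of Cheeger cuts whose limit has mass $1/2$.
\end{remark}

\subsection{Outline}
Section \ref{sec:sample} collects properties of the sample, and Section \ref{sec:main} states the theorems. The planar theorem is proved in Sections \ref{sec:opt} to \ref{sec:lists}, following the plan in Subsection \ref{sec:plan}. Section \ref{sec:anyd} treats Cheeger cuts in any dimension.

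\section{Geometry of the sample}\label{sec:sample}

We dilate space so that the connectivity radius is one, and write
\[
L=1/\veps_n,\qquad \Omega=LD,\qquad X=LX_n,\qquad k=n\veps_n^d .
\]
Thus $n=kL^d$. Balls $B(x,r)$ are closed, and points of $X$ are called vertices. The letters $c,C$ denote positive constants that depend only on $D$, $\rho$ and the parameters $\alpha,\gamma$ of Theorem \ref{main}. We always assume that $n$ is large.

Since $D$ is a connected Lipschitz domain, the following facts hold with constants independent of $L$. A ball of radius at most one centered in $\Omega$ has a fixed proportion of its volume in $\Omega$. Any $x,y\in\Omega$ are joined in $\Omega$ by a path of length at most $C|x-y|$. The relative isoperimetric inequality holds in $\Omega$.

We call the sample \emph{typical} if the vertices have distinct first coordinates and:
\begin{itemize}
\item[\textbf{(T1)}] $|X\cap B(x,1)|\le Ck$ for all $x$, and $|X\cap B(x,r)|\ge cr^dk$ for $x\in\Omega$ and $r_*\le r\le1$;
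\item[\textbf{(T2)}] $|X\cap(B(x,1)\triangle B(y,1))|\le C(k|x-y|+\log n)$ for all $x,y$;
\item[\textbf{(T3)}] the number of vertices in any axis-parallel cube of side at most one is within $C\sqrt{k\log n}$ of its expectation.
\end{itemize}
Here $r_*\le1/4$ is a small constant, fixed in the proof of Lemma \ref{lem:basic}. Chernoff's inequality, applied to a net of polynomial size, shows that the sample is typical with probability at least $1-n^{-3}$ if $k\ge C_*\log n$ and $C_*$ is large in terms of $r_*$. The constants in (T1)--(T3) do not depend on $r_*$ or $C_*$. For a typical sample the graph is connected and the next two lemmas hold.

\begin{lemma}\label{lem:poincare}
For $x\in\Omega$ and $Y\subset X$, the ball $B(x,C)$ contains at least $c\,|Y\cap B(x,5)|\,|Y^c\cap B(x,5)|$ edges cut by $Y$.
\end{lemma}

\begin{proof}
For $y\in Y$ and $z\in Y^c$ in $B(x,5)$, choose $y=p_0,\dots,p_j=z$ in $\Omega$ with $3\le j\le C$ and $|p_i-p_{i+1}|\le1/2$. Replace each intermediate $p_i$ by an independent uniformly chosen vertex of $B(p_i,1/4)$. The resulting walk uses a cut edge. By (T1), the expected number of uses of a given edge, summed over all pairs $(y,z)$, is at most $C$.
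\end{proof}

\begin{lemma}\label{lem:iso}
If $S\subset X$ and $|S|\le cn$, then
\[
\cut(S)\ge ck^2\min\big\{|S|/k,\ (|S|/k)^{(d-1)/d}\big\}.
\]
\end{lemma}

\begin{proof}
Let $\phi(z)=(1/2-|z|)_+$ and $u(x)=\sum_{y\in S}\phi(x-y)/\sum_{y\in X}\phi(x-y)$ on $\Omega$. The denominator is comparable to $k$. Hence $\int_\Omega u$ is comparable to $|S|/k$, and
\[
u(1-u)+|\nabla u|\le Ck^{-2}\,|S\cap B(x,1/2)|\,|S^c\cap B(x,1/2)| .
\]
The integral of the right side is at most $Ck^{-2}\cut(S)$. If half of $\int u$ comes from $\{u\le1/2\}$, then $\int u(1-u)\ge c|S|/k$. Otherwise $\vol\{u>1/2\}\ge c|S|/k$, while $\vol\{u>1/4\}\le\vol(\Omega)/2$. The coarea formula and the relative isoperimetric inequality then give $\int|\nabla u|\ge c(|S|/k)^{(d-1)/d}$.
\end{proof}

\section{Assumptions and statements of main results}\label{sec:main}

Let $D$, $\rho$ and $\G_n$ be as in the introduction. The algorithms receive the points and the graph. They use the coordinates only to sort the points into the cells of a grid.

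\begin{theorem}[Exact balanced cuts in the plane]\label{main}
Let $d=2$, $0<\alpha<1/2$ and $\gamma>0$. There are a constant $C_*$ and a deterministic polynomial-time algorithm, both depending only on $D,\rho,\alpha,\gamma$, with the following property. If $n$ is large and
\[
\Big(\frac{C_*\log n}{n}\Big)^{1/2}\le\veps_n\le n^{-\gamma},
\]
then with probability at least $1-n^{-2}$ the algorithm returns
\begin{enumerate}
\item a solution of \eqref{Pm} for every integer $m\in[\alpha n,(1-\alpha)n]$, and in particular a minimum bisection of $\G_n$;
\item an optimal Cheeger cut and an optimal ratio cut of $\G_n$.
\end{enumerate}
\end{theorem}

By the Borel--Cantelli lemma, almost surely the output is correct for all large $n$. No uniqueness or nondegeneracy of continuum minimizers is required.

\begin{theorem}[Exact Cheeger cuts in any dimension]\label{main2}
There is a deterministic polynomial-time algorithm with the following property. Let $d\ge2$, $\veps_n\to0$ and $n\veps_n^d/\log n\to\infty$. Suppose that no solution $A$ of \eqref{P2} has $\nu(A)=1/2$. Then almost surely, for all large $n$, the algorithm returns an optimal Cheeger cut of $\G_n$.
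\end{theorem}

\section{Optimal cuts of prescribed size}\label{sec:opt}

Until the end of Section \ref{sec:lists} we work under the assumptions of Theorem \ref{main}, so $d=2$, $k\ge C_*\log n$ and $L\ge n^\gamma$. Unless stated otherwise, the sample is typical and $Y$ solves \eqref{Pm} for some $m\in[\alpha n,(1-\alpha)n]$. We call $Y$ and $Y^c$ the two \emph{classes}.

Divide the plane into half-open squares of side $1/2$, called \emph{cells}. The vertices in a cell form a clique. Let $N(Q)$ be the $5\times5$ block of cells centered at $Q$, and call its cells the \emph{neighbors} of $Q$. Then $B(x,1)\subset N(Q)$ for $x\in Q$. A cell $Q$ is \emph{mixed} if $N(Q)$ contains vertices of both classes.

\subsection{Outline of the proof}\label{sec:plan}
A disc of radius $r$ meets only $O(r)$ mixed cells. This allows us to solve \eqref{Pm} by dynamic programming, once each cell $Q$ has a short list of candidates for $Y\cap Q$ (Section \ref{sec:dp}).

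The class of a vertex is decided by comparing a signed count of its neighbors, the field, with a threshold. For $a\ge C\log n$, optimality forces each cell to contain only $O(a)$ vertices with field within $a$ of the threshold. As a result, a bounded number of guesses improves an approximation of the field on $N(Q)$ to a much better one on $Q$ (Section \ref{sec:threshold}).

Iterating this $O(\log k)$ times on shrinking neighborhoods of $Q$ costs $k^{O(\log k)}$ guesses, which is too many when $k$ is large. In that case we show that the mixed cells near $Q$ lie along boundedly many arcs (Section \ref{sec:reg}). We then guess only at the ends of these arcs, and recover the part in between, approximately, from a minimum cut computation (Section \ref{sec:lists}).

\subsection{The field and the threshold}
For $Z\subset X$ let $\sigma_Z$ equal $1$ on $Z$ and $-1$ on $Z^c$. The \emph{field} of $Z$ is
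\[
F_Z(x)=\sum_{y\in X\cap B(x,1)}\sigma_Z(y),\qquad x\in\R^2 .
\]
We write $F=F_Y$. By (T2),
\begin{equation}\label{eq:lip}
|F_Z(x)-F_Z(y)|\le C(k|x-y|+\log n).
\end{equation}
Let $\langle S,T\rangle$ be the number of pairs $(x,y)\in S\times T$ with $|x-y|\le1$, including those with $x=y$. Given $t\in\R$, put $\Lag(Z)=\cut(Z)+t|Z|$. If $S\subset Z$ or $S\subset Z^c$, then counting edges gives
\begin{equation}\label{eq:flip}
\Lag(Z\triangle S)-\Lag(Z)=\sum_{x\in S}\sigma_Z(x)\big(F_Z(x)-t\big)-\langle S,S\rangle .
\end{equation}

We will use the following \emph{crossing property}. If two sets each cover a proportion $\beta$ of a disc of radius $\ell$, then there is a family of parallel chords, of transversal measure at least $c\beta^2\ell$, each of which meets both sets. This follows by writing the product of the two areas as an integral over lines.

Fix $c_0>0$ such that $|X\cap B(x,1)|\ge5c_0k$ for all $x\in\Omega$.

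\begin{lemma}\label{lem:basic}
There is a constant $\beta\in(0,1/10]$ such that the following hold.
\begin{itemize}
\item[(i)] There is a disc $U\subset\Omega$ of radius $\beta L$, with center in $\frac1{100}\mathbb Z^2$, of which each of the sets $\{F\ge3c_0k\}$ and $\{F\le-3c_0k\}$ covers a proportion at least $\beta$.
\item[(ii)] For $\tau>0$, at most $Ck^3/\tau^2$ vertices satisfy $\sigma_YF\le-\tau$.
\item[(iii)] There is an integer $t$ with $|t|\le c_0k$ such that $F\ge t$ on $Y$ and $F\le t$ on $Y^c$.
\item[(iv)] Each mixed cell has at least $ck^2$ cut edges within distance $C$. A disc of radius $r\ge1$ meets at most $Cr$ mixed cells.
\end{itemize}
\end{lemma}

\begin{proof}
Take an axis-parallel square of side $r\ge1$, and replace the part of $Y$ in it by the same number of its leftmost vertices. At most $Ck^2r$ edges with an end in the square are then cut. By optimality,
\begin{equation}\label{eq:upper}
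\text{a square of side $r\ge1$ contains at most $Ck^2r$ edges cut by $Y$.}
\end{equation}
In particular $\cut(Y)\le Ck^2L$.

(i) Call a cell contained in $\Omega$ positive if $F\ge3c_0k$ on it, and negative if $F\le-3c_0k$ on it. If $x\in\Omega$ and $F(x)<3c_0k$, then $B(x,1)$ contains at least $c_0k$ vertices of $Y^c$. Also, only $O(L)$ cells meet $\partial\Omega$. By Lemma \ref{lem:poincare}, the cells that are not positive therefore contain $O(kL)$ vertices of $Y$ in total. The same holds for $Y^c$ and the cells that are not negative.

So there are at least $cL^2$ cells of each sign, and only $O(L)$ other cells meet $\Omega$. Choose a connected open $D'\Subset D$ of nearly full measure, and then $\beta$ small. The proportion of $B(x,\beta L)$ covered by positive cells is continuous in $x$, and its average over $LD'$ lies in $[c,1-c]$. It attains this average at some point, which gives (i).

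(ii) Let $T=\{x\in Y^c:F(x)\ge\tau\}$. Since $|F|\le Ck$, we may assume $|T|\ge k$. By \eqref{eq:flip}, adding $T$ to $Y$ lowers the cut by at least $\tau|T|$. As $|Y|\ge\alpha n$, some square of side $C\sqrt{|T|/k}$ contains at least $|T|$ vertices of $Y\cup T$. Remove from $Y\cup T$ its vertices in a subrectangle containing exactly $|T|$ of them. This raises the cut by at most $Ck^2\sqrt{|T|/k}$, so $|T|\le Ck^3/\tau^2$. The other class is symmetric.

(iii) Exchanging $x\in Y$ and $y\in Y^c$ changes the cut by at most $F(x)-F(y)$. Hence an integer threshold $t$ exists. Suppose $t>c_0k$. By (i), the crossing property and \eqref{eq:lip}, the disc $U$ contains $cL$ disjoint discs of a fixed small radius $r_*$ on which $c_0k/4\le F\le3c_0k/4$, provided $C_*$ is large. They contain at least $cLk$ vertices, all in $Y^c$. This contradicts (ii). The case $t<-c_0k$ is symmetric.

(iv) By (iii), the unit disc around any vertex contains at least $2c_0k$ vertices of its own class. Lemma \ref{lem:poincare} gives the first assertion, and \eqref{eq:upper} then gives the second.
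\end{proof}

From now on $\Lag$ is defined using this threshold $t$.

\section{From local lists to optimal cuts}\label{sec:dp}

The following dynamic program is in the spirit of Arora's \cite{Arora}. Here no approximation is involved, because the optimal cut already has few crossings.

\begin{proposition}\label{prop:dp}
Suppose that for every cell $Q$ we are given a list of $n^{O(1)}$ subsets of $X\cap Q$ which contains $Y\cap Q$. Then a solution of \eqref{Pm} can be computed in polynomial time.
\end{proposition}

\begin{proof}
Call a cell \emph{marked} if it is mixed or its closure meets $\partial\Omega$. A rectangle made of cells, with longer side $r$, contains at most $Cr$ marked cells. If it is not a single cell, then by averaging it can be split by a grid line, perpendicular to its longer side, such that the two layers of its cells on each side of the line contain at most $C$ marked cells. Start from a square of side $O(L)$ containing $\Omega$ with a wide margin, and split in this way until only cells remain. We call the rectangles obtained \emph{good}.

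The \emph{frame} of a rectangle consists of its two outer layers of cells, so it is a union of at most eight rows and columns. Each side of a good rectangle lies on an earlier splitting line or on the initial square. Hence its frame contains at most $C$ marked cells. Along a run of unmarked cells all vertices are in one class, since the run lies either outside $\Omega$, or inside $\Omega$ where every cell is occupied.

Call a set of vertices in a rectangle \emph{simple} if each row and column of the frame can be divided into at most $C$ runs, each of which is a single cell or has all or none of its vertices in the set. Then $Y$ is simple in every good rectangle.

For every subrectangle of the initial square we build a table of subsets of its vertices. The \emph{key} of a subset consists of its cardinality and its restriction to the frame. Its \emph{cost} is the number of edges it cuts inside the rectangle. The table of a cell is the given list. For a larger rectangle, consider every splitting into two rectangles and every union of two entries of their tables. Discard the unions that are not simple, and keep a cheapest union for each key. All entries are assembled from the given lists, so there are polynomially many keys, and the computation takes polynomial time.

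The frame of a rectangle lies in the union of the frames of its two parts, and edges between the parts join their frames. By induction, the table of each good rectangle has an entry with the same key as the restriction of $Y$ and no greater cost. So the cheapest entry of size $m$ for the initial square solves \eqref{Pm}.
\end{proof}

\section{Vertices near the threshold}\label{sec:threshold}

\subsection{Refining an approximation}
For the probabilistic argument below we need to allow the label zero. Let $X'\subset\R^2$ be finite, let $\sigma:X'\to\{-1,0,1\}$, and put $F_\sigma(x)=\sum_{y\in X'\cap B(x,1)}\sigma(y)$.

\begin{definition}
The labeling $\sigma$ is \emph{$(t,s,\kappa)$-regular} if $\sigma=\sign(F_\sigma-t)$ wherever $|F_\sigma-t|>s$, and if for every $a\ge s$ each cell contains at most $\kappa a$ points of $X'$ with $|F_\sigma-t|\le a$.

An \emph{$a$-approximation} on a set of cells is a function $g$, defined on the points of $X'$ in these cells, with $|g-F_\sigma|\le a$.
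\end{definition}

Guessing approximate neighbor counts is familiar from approximation schemes for dense graphs \cite{AKK}. Regularity allows the guess to be repeated at every scale.

\begin{lemma}\label{lem:refine}
For all $\kappa,\theta>0$ there are a constant $M$ and a polynomial-time procedure as follows. Given $X'$, $t$, $a$, a cell $Q$ and a function $g$ on $X'\cap N(Q)$, it returns at most $M$ functions on $X'\cap Q$. If $\sigma$ is $(t,s,\kappa)$-regular with $s\le a$, and $g$ is an $a$-approximation on $N(Q)$, then one of them is a $\theta a$-approximation on $Q$.
\end{lemma}

\begin{proof}
Let $S=\{y\in X'\cap N(Q):|g(y)-t|\le2a\}$. On the rest of $X'\cap N(Q)$ we know that $\sigma=\sign(g-t)$. Regularity gives $|S|\le75\kappa a$; if this fails, return nothing. Among the sets $S\cap B(x,1)$ with $x\in X'\cap Q$, choose greedily a maximal subfamily whose pairwise symmetric differences exceed $\theta a/2$.

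Haussler's theorem \cite{Hau} states that a family of subsets of $S$ of VC dimension at most three, with pairwise symmetric differences at least $\delta|S|$, has $O(\delta^{-3})$ members for $0<\delta\le1$. Discs have VC dimension three, so our subfamily has size bounded in terms of $\kappa/\theta$. For each member, guess the multiple of $\theta a$ nearest to the sum of $\sigma$ over it. There are boundedly many guesses, and the correct one determines $F_\sigma$ on $X'\cap Q$ up to $\theta a$.
\end{proof}

\subsection{A lower bound}
The next lemma says that the field cannot avoid values near the threshold. The region where it takes such values depends on the whole sample. We deal with this by inserting additional points and counting the ways in which they could be identified.

\begin{lemma}\label{lem:soft}
For every constant $\kappa$ there are $c,C_0>0$ such that, outside an event of probability $n^{-3}$, every typical sample has the following property.

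Let $Z\subset X$, and let $t,s$ be integers with $|t|,s\le c_0k$ such that $\sigma_Z$ is $(t,s,\kappa)$-regular. Let $U\subset\Omega$ be a disc of radius $\ell$, with center in $\frac1{100}\mathbb Z^2$, of which each of $\{F_Z>t+s\}$ and $\{F_Z<t-s\}$ covers a proportion at least $\beta$. Assume that either
\begin{itemize}
\item[(a)] $\ell=\beta L$, $s\ge C_0\log n$, and at most $\kappa L$ cells are mixed for $Z$; or
\item[(b)] $\ell=1/10$ and $s\ge\log^4n$.
\end{itemize}
Then $U$ contains at least $c\ell s$ vertices with $t<F_Z<t+s$, and at least $c\ell s$ vertices with $t-s<F_Z<t$.
\end{lemma}

\begin{proof}
There are polynomially many choices of $t,s,U$, so we fix them. By symmetry we treat the interval $(t,t+s)$. Let $r=\lceil c\ell s\rceil$ with $c$ small. Let $\mathcal A$ be the event that the sample is typical and that some $Z$ satisfies the hypotheses while fewer than $r$ vertices of $U$ have $t<F_Z<t+s$. We call such a $Z$ a witness.

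\textbf{Step 1: inserting points.}
For a witness $Z$ let
\[
I_Z=\{x\in U:|F_Z(x)-t-s/2|\le s/6\}.
\]
By \eqref{eq:lip}, each chord given by the crossing property contains a segment in $I_Z$ whose length is a fixed multiple of $s/k$. Select one such segment on each chord. A new sample point falls in their union with probability at least $c'\ell s/n$, and in the part of the union in a given cell with probability at most $Cs/n$.

Draw $r$ new points one after another. At any time at most $r/s$ cells have received $s$ of them, and these cells account for probability at most $Cr/n\le c'\ell s/(2n)$. So with probability at least $(c'\ell s/2n)^r$, all new points lie in $I_Z$ and no cell receives more than $s$.

Now let $X'$ be a sample of size $n+r$. For a set $W$ of $r$ indices, let $\mathcal A_W$ be the following event: the other $n$ points form a sample in $\mathcal A$, with a witness $Z$ such that the points indexed by $W$ lie in $I_Z$, at most $s$ in each cell. By exchangeability,
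\begin{equation}\label{eq:insert}
\sum_W\mathbb P(\mathcal A_W)\ge\binom{n+r}{r}\Big(\frac{c'\ell s}{2n}\Big)^r\mathbb P(\mathcal A)\ge\Big(\frac{c'\ell s}{2r}\Big)^r\mathbb P(\mathcal A).
\end{equation}

\textbf{Step 2: approximating the field.}
Fix $X'$. If $\mathcal A_W$ occurs, extend $\sigma_Z$ by zero on the points of $W$. The extension $\sigma$ has the same field as $Z$ and is $(t,s,\kappa+1)$-regular. We construct from $X'$ alone a family of at most $\mathcal N$ functions that contains an $s/12$-approximation on $U$ for every such $\sigma$.

Start with $g=0$, which is a $12^Js$-approximation for some $J=O(\log n)$, and apply Lemma \ref{lem:refine} in $J+1$ rounds with $\theta=1/12$. In case (b) we do so on shrinking blocks of cells around $U$. This uses the lemma $O(J^3)$ times, so $\log\mathcal N\le C\log^3n$.

In case (a), call $Q$ settled if $\sigma$ is identically $1$ or identically $-1$ on $X'\cap N(Q)$. Points of $W$ lie in mixed cells, since $|F_Z|\le2c_0k$ there. So at most $25\kappa L$ cells are unsettled, and there are $e^{O(L\log n)}$ choices for this set. The graph on $X'$ is connected, so the signs of the occupied settled cells are determined by the signs of those that neighbor an unsettled cell. This gives $e^{O(L)}$ further choices. The field is now known exactly on settled cells, and each round applies Lemma \ref{lem:refine} only to the unsettled ones. Thus $\log\mathcal N\le CL\log n$.

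\textbf{Step 3: identifying the inserted points.}
If $g$ is an $s/12$-approximation on $U$, then
\[
\{x\in X'\cap U:|g(x)-t-s/2|\le s/4\}
\]
contains the points of $W$. All its points have $t<F_Z<t+s$, so it has fewer than $2r$ elements. Hence at most $4^r\mathcal N$ of the events $\mathcal A_W$ occur. By \eqref{eq:insert},
\[
\mathbb P(\mathcal A)\le\mathcal N\Big(\frac{8r}{c'\ell s}\Big)^r\le\mathcal Ne^{-r}
\]
if $c$ is small. For large $C_0$ this is smaller than any power of $1/n$ in both cases.
\end{proof}

\subsection{An upper bound}
Fix $\kappa\ge8$ so large that, for every typical sample and every $Y$, at most $\kappa L$ cells are mixed and no cell has more than $\kappa\lfloor c_0k\rfloor$ vertices. From now on we assume that the sample also has the property in Lemma \ref{lem:soft}. Put $s_0=\lceil C_0\log n\rceil$, and take $C_*$ so large that $s_0\le c_0k/2$.

The proof of (i) below resembles the stability argument for the Coulomb gap \cite{ES}: too many nearly indifferent vertices would gain by changing class together.

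\begin{proposition}\label{prop:gap}\mbox{}
\begin{itemize}
\item[(i)] The labeling $\sigma_Y$ is $(t,s_0,\kappa)$-regular.
\item[(ii)] If $Y\triangle Z$ lies in a disc of radius $\log^3n$ and $v=|Y\triangle Z|$, then
\[
\Lag(Z)\ge\Lag(Y)-Cv(\log n+v/L).
\]
\item[(iii)] $|t|\le C(\log n+kL^{-1/3})$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The labeling is $(t,s,\kappa)$-regular for $s=\lfloor c_0k\rfloor$. Suppose that it is so for some integer $s\in[s_0,c_0k]$. Lemmas \ref{lem:basic}(i) and \ref{lem:soft}(a) show that
\begin{equation}\label{eq:many}
\text{$F$ lies in each of $(t-s,t)$ and $(t,t+s)$ at $cLs$ or more vertices.}
\end{equation}
Suppose a cell $Q$ contains a set $S\subset Y$ of $b=2s+1$ vertices with $F\le t+s$. At most $25\kappa s$ of the vertices in \eqref{eq:many} lie in $N(Q)$. So there is a set $T\subset Y^c\setminus N(Q)$ of $b$ vertices with $F>t-s$. Since $S$ is a clique, \eqref{eq:flip} shows that exchanging $S$ and $T$ changes the cut by at most $2sb-b^2<0$. This is impossible.

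The same argument applies to $Y^c$. Hence $Q$ contains at most $4s\le\kappa(s-1)$ vertices with $|F-t|\le s$, and the labeling is $(t,s-1,\kappa)$-regular. Downward induction proves (i), and also \eqref{eq:many} for all integers $s\in[s_0,c_0k]$.

(ii) Let $s=s_0+\lceil Cv/L\rceil$. Then $s\le c_0k$, because $v\le Ck\log^6n$. By (i), at most $Cs\log^6n$ of the vertices in \eqref{eq:many} are within distance one of the disc. So we can restore the size of $Z$ to $m$ by changing the class of at most $v$ of the others, all taken from one class. At these vertices $F_Z=F$. By \eqref{eq:flip}, $\Lag$ increases by at most $sv$, and its new value is at least $\Lag(Y)$.

(iii) If $|t|\ge2s_0$, use \eqref{eq:many} with $s=\lfloor|t|/2\rfloor$. It gives $cL|t|$ vertices with $\sigma_YF\le-|t|/2$. Lemma \ref{lem:basic}(ii) yields $L|t|^3\le Ck^3$.
\end{proof}

\section{Regularity of the interface}\label{sec:reg}

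In this section $k\ge e^{\sqrt{\log n}}$. Proposition \ref{prop:gap} then gives $t=o(k)$ and
\begin{equation}\label{eq:almost}
\cut(Z)\ge\cut(Y)-o(k^2)\quad\text{if $Y\triangle Z$ lies in a disc of radius $\log^3n$.}
\end{equation}

\subsection{Interior flatness}
For $E\subset\R^2$ put
\[
f_E(x)=\vol(B(x,1)\cap E)-\vol(B(x,1)\setminus E).
\]
We count $\emptyset$ and $\R^2$ as half-planes. Step 2 below adapts to our discontinuous kernel the stability argument used for planar nonlocal minimal surfaces in \cite{CSV}.

\begin{lemma}\label{lem:flat}
For every $\delta>0$ there is $R$ such that the following holds for large $n$. If $x\in\Omega$ and $\dist(x,\partial\Omega)\ge R$, then there is a half-plane $\Pi$ with $|F-k\rho(x/L)f_\Pi|\le\delta k$ on $B(x,200)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: compactness.}
Otherwise there are counterexamples with $n\to\infty$ and $\dist(x,\partial\Omega)\to\infty$. Translate $x$ to the origin and divide all counting measures by $k\rho(x/L)$. By (T3) the measure of $X$ tends to Lebesgue measure. Along a subsequence the measure of $Y$ tends to $u\,dx$ with $0\le u\le1$. By \eqref{eq:lip}, the normalized fields converge locally uniformly to the Lipschitz function $f(z)=\int_{B(z,1)}(2u-1)$.

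Proposition \ref{prop:gap}(i) implies that $\{|f|<a\}$ has area at most $Ca$ in each unit square. Since $t=o(k)$, it follows that $u=\mathbf 1_E$ with $E=\{f>0\}$. It also follows that $E\triangle(E+z)$ has area at most $C|z|$ in each unit square, so the perimeter of $E$ in such a square is bounded. By Lemma \ref{lem:basic}(iv), its perimeter in $B(0,r)$ is at most $Cr$ for $r\ge1$.

Finally, \eqref{eq:flip} and \eqref{eq:almost} give
\begin{equation}\label{eq:stable}
\int_S|f|\ge\int_S\int_S\eta(y-z)\,dy\,dz,\qquad\eta=\mathbf 1_{B(0,1)},
\end{equation}
when $S$ is a finite union of closed squares in $\{f>0\}$, or in $\{f<0\}$. By approximation, \eqref{eq:stable} holds for every bounded measurable subset of $E$ or of $E^c$. It suffices to prove that $E$ is a half-plane.

\textbf{Step 2: second variation.}
Fix a unit vector $e$, and write $\mu=\partial_e\mathbf 1_E=\mu^+-\mu^-$. Then $\partial_ef(z)=2\mu(B(z,1))$. The measure $|\mu|$ has no atoms and two circles share at most two points, so $|\mu|$ charges only countably many circles. Thus $\partial_ef$ is continuous outside a countable set.

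By the slicing theorem for $BV$ functions \cite[Section 3.11]{AFP}, almost every line in direction $e$ meets $E$, up to a null set, in a locally finite union of intervals. Moreover, $\mu^+$ is the integral over these lines of the counting measure of the left endpoints. The function $f$ vanishes at these endpoints.

For a compactly supported Lipschitz function $\psi\ge0$, let $S_\tau=\{z\notin E:z+\tau\psi(z)e\in E\}$. Dominated convergence over the lines gives, as $\tau\downarrow0$,
\[
\tau^{-1}\mathbf 1_{S_\tau}\,dz\rightharpoonup\psi\mu^+,\qquad
\tau^{-2}\int_{S_\tau}|f|\to\frac12\int\psi^2\,\partial_ef\,d\mu^+ .
\]
The set $\{|y-z|=1\}$ is null for $\mu^+\otimes\mu^+$, so we may pass to the limit in \eqref{eq:stable}. After symmetrization the result is
\[
\iint\eta(y-z)\psi(y)^2\,d\mu^+(y)\,d\mu^-(z)\le\frac12\iint\eta(y-z)\big(\psi(y)-\psi(z)\big)^2d\mu^+(y)\,d\mu^+(z).
\]
Take $\psi=1$ on $B(0,r)$, supported in $B(0,2r)$, with $|\nabla\psi|\le1/r$. The right side is at most $C/r$. Letting $r\to\infty$, we find that $\partial_e\mathbf 1_E$ has a single sign in every open disc of diameter one.

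Since this holds for all $e$, the normal of $E$ is constant in every such disc. Therefore $\partial E$ consists of parallel lines at mutual distance at least one. If there were two, a long piece $S$ of the strip between consecutive lines would violate \eqref{eq:stable}: its interaction with the opposite phase grows with its length, while its interaction with the rest of its own phase stays bounded.
\end{proof}

Let $G$ be the convolution of $F$ with a smooth radial mollifier supported in $B(0,1)$. The same convolution applied to $f_\Pi$ is an odd nondecreasing function of the signed distance to $\partial\Pi$, with positive derivative at zero. Fix $\delta$ small, and let $R$ be given by Lemma \ref{lem:flat}. Then, for some $c_1\in(0,c_0]$, the following hold in $B(x,100)$ for every $x$ as in that lemma.
\begin{itemize}
\item[\textbf{(F1)}] The zero set of $G$ is empty or is the trace of one smooth graph of slope at most $1/100$, and $\nabla G\ne0$ on it.
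\item[\textbf{(F2)}] At distance more than $1/20$ from the zero set, $F-t$ has the sign of $G$ and $|F-t|>c_1k$.
\end{itemize}
We define the \emph{interface} as the one-dimensional manifold
\[
\Sigma=\{x\in\Omega:G(x)=0,\ \dist(x,\partial\Omega)>R\}.
\]
Every cell meeting $\Sigma$ is mixed, so $\Sigma$ has length at most $Cr$ in any disc of radius $r\ge1$. A disc of radius $1/2$ centered on $\Sigma$ contains at least $ck^2$ cut edges.

\subsection{Contact with the boundary}

\begin{lemma}\label{lem:boundary}
For every $H$ there is a constant $C(H)$ such that, for large $n$:
\begin{itemize}
\item[(i)] $\Sigma$ contains no closed curve of diameter at most $\log^2n$. An arc of $\Sigma$ of diameter at most $\log^2n$, with both ends within distance $H$ of $\partial\Omega$, has diameter at most $C(H)$.
\item[(ii)] A disc of radius $\log^2n$ meets at most $C(H)$ mixed cells that are within distance $H$ of $\partial\Omega$.
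\end{itemize}
\end{lemma}

\begin{proof}
We use the following \emph{filling argument}. Let $W$ have diameter at most $\log^3n$. Suppose that all vertices within distance one of $\partial W$ are in the same class, except for those in $b$ unit discs. Moving all of $X\cap W$ into that class and applying \eqref{eq:almost}, we see that $W$ contains at most $(Cb+o(1))k^2$ cut edges.

Near $\partial\Omega$ we use coordinates in which $\Omega$ lies above a Lipschitz graph.

(i) For a closed curve, let $W$ be the union of its interior and its $3$-neighborhood. The function $G$ has one sign along the outer side of the curve. By (F1) and (F2) the filling argument applies with $b=0$, which is a contradiction.

For an arc, join its ends by a path $\pi$ that descends vertically to distance more than $5$ from $\Omega$, runs below $\Omega$ at such a distance, and ascends vertically. The vertical parts have bounded length. Each component of the arc minus $\pi$ forms a Jordan curve together with a simple subpath of $\pi$. Define $W$ from this curve as before. The only exceptional vertices are near the vertical parts, so $b$ is bounded. Hence each component has bounded diameter. The arc thus stays within bounded distance of its two ends, and being connected it has bounded diameter.

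(ii) Let $H_0=R+1+C(R+1)$, with the constant from (i). By (i), every point of $\Sigma$ at distance more than $H_0$ from $\partial\Omega$ is an end of an arc of $\Sigma$ of length $\frac12\log^2n$.

Let $T$ be a vertical translate of the boundary graph, at a large constant height depending on $H$ and $H_0$, over an interval of length $C\log^2n$. Among the points of $\Sigma$ within distance $3$ of $T$, take a maximal family no two of which are joined by an arc of length at most $\log^2n$. The arcs of length $\frac12\log^2n$ issuing from these points are disjoint. By the bound on the length of $\Sigma$, the family has bounded size. By maximality and (i), every point of $\Sigma$ within distance $3$ of $T$ is within bounded distance of the family.

After we remove boundedly many pieces of bounded length, $T$ therefore consists of boundedly many arcs at distance more than $3$ from $\Sigma$. The vertices within distance one of such an arc are in a single class. Apply the filling argument to the region below each arc, closed off outside $\Omega$. It follows that $O(k^2)$ cut edges lie below $T$, and Lemma \ref{lem:basic}(iv) gives (ii).
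\end{proof}

\subsection{The graph of mixed cells}
Let $\Gamma$ be the graph of mixed cells, in which neighbors are adjacent. Fix a mixed cell $Q$, and let $\B_j$ be the ball of radius $j$ around $Q$ in $\Gamma$. By Lemma \ref{lem:basic}(iv), $\B_j$ has at most $Cj$ cells for $j\ge1$. These definitions and this bound apply for all $k$.

\begin{proposition}\label{prop:shape}
There is a set of cells $\C$ such that, for $3\le j\le\log n$, the sets
\[
\K_j=(\B_{j+1}\setminus\B_j)\cup(\B_j\cap\C)
\]
have the following properties.
\begin{itemize}
\item[(i)] $\K_j$ is nonempty and has at most $C$ cells.
\item[(ii)] Every cell of $\K_{j-2}$ is within $\Gamma$-distance $C$ of $\K_j$.
\item[(iii)] All cells of $\B_j\setminus\C$ are at distance more than $R+200$ from $\partial\Omega$. Suppose that such a cell has $\Gamma$-distance $i$ from $\K_j$, and that $p\in\Sigma$ is within distance $1/4$ of it. Then an arc of $\Sigma$ of length at most $C(i+1)$ joins $p$ to a point $q$ for which $B(q,1/4)$ meets no cell of $\B_j\setminus\C$.
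\end{itemize}
\end{proposition}

\begin{proof}
Call a mixed cell exceptional if it is within distance $R+200$ of $\partial\Omega$. By (F1) and (F2), any other mixed cell is within $\Gamma$-distance two of a cell meeting $\Sigma$, and near it $\Sigma$ is a single arc. So a path in $\Gamma$ with no exceptional cell follows an arc of $\Sigma$. That is, each step advances by a bounded length along the arc, and the path comes within bounded $\Gamma$-distance of every cell met by the arc.

Consider a geodesic of $\Gamma$ of length at most $10\log n$. By Lemma \ref{lem:boundary}(i), successive exceptional cells on it are at bounded $\Gamma$-distance. By Lemma \ref{lem:boundary}(ii), there are boundedly many of them. Hence the exceptional cells of $\B_{5\log n}$ form a set of bounded $\Gamma$-diameter.

If $\B_{2\log n}$ has no exceptional cell, let $\C=\emptyset$. This ball then lies along a single arc, which does not close up by Lemma \ref{lem:boundary}(i). We call this arc a leg.

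Otherwise let $\C$ be a $\Gamma$-ball of large constant radius around one such cell. An arc that leaves the exceptional cells and returns to them within $\B_{4\log n}$ has bounded diameter, so we may assume that the cells along it belong to $\C$. The cells of $\B_{2\log n}\setminus\C$ then lie along boundedly many arcs, the legs, which start next to the exceptional cells and leave $\B_{4\log n}$ without returning. Within this ball, a path can pass from one leg to another only through exceptional cells.

If $Q$ lies on a leg, split that leg in two at $Q$. In all cases, a geodesic from $Q$ to a point of a leg passes near every point of that leg that is closer to the end from which it arrives. Therefore advancing by length $\ell$ along a leg, away from $Q$, increases the $\Gamma$-distance from $Q$ by at least $c\ell-C$.

This gives (i). It also gives (ii): starting from a cell at distance $j-1$ and moving away from $Q$, we reach $\B_{j+1}\setminus\B_j$ or $\B_j\cap\C$ after a bounded length. For (iii), follow the leg to a nearest cell of $\K_j$. Then continue for a bounded length, either away from $Q$ or into $\C$.
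\end{proof}

\section{Construction of the local lists}\label{sec:lists}

\subsection{Recovering the interior from the ends}
In this subsection $k\ge e^{\sqrt{\log n}}$, and we put $s_1=\log^4n$. Fix $Q$ and $j$ as in Proposition \ref{prop:shape}. Suppose that we know $t$, $\B_{j+1}$, $\B_j\cap\C$, and the classes of the vertices in the non-mixed neighbors of $\B_j$. Suppose also that we have a $c_1k/2$-approximation $g_0$ of $F$ on $\B_j$, and an $a$-approximation $g$ on $\K_j$.

Call a vertex \emph{free} if it lies in a cell of $\B_j\setminus\C$ and satisfies $|g_0-t|\le c_1k/2$. By (F2), free vertices are within distance $1/20$ of $\Sigma$. Fix the labels of the vertices in $\K_j$ by the sign of $g-t$, and those of the remaining non-free vertices in $\B_j$ by the sign of $g_0-t$. Give all vertices outside $\B_{j+1}$ their true labels. Let $Z$ minimize $\Lag$ over the labels of the free vertices.

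The labels of all non-free vertices adjacent to free ones are known. So this minimization is a minimum cut problem between a source and a sink, and we can compute $F_Z$ on $\B_j$ in polynomial time.

\begin{proposition}\label{prop:interior}
There are constants $C_2,C_3\ge3$ such that the following holds. If $C_3^{4j}\le L$ and $a\ge C_3^js_1$, then
\[
|F_Z-F|\le C_2^{\,i+1}a
\]
on every cell of $\B_j$ at $\Gamma$-distance $i$ from $\K_j$.
\end{proposition}

\begin{proof}
Let $P$ be the set of free vertices in $Y\setminus Z$, and let $P_0$ be the rest of $Y\setminus Z$. A wrongly fixed label belongs to a vertex in $\K_j$ with $|F-t|\le a$. By Propositions \ref{prop:gap}(i) and \ref{prop:shape}(i), $|P_0|\le Ca$. Put $v=|P|$, and let $b$ be the number of vertices of $P$ in cells neighboring $\K_j$.

\textbf{Step 1: removing $P$ from $Y$ is cheap.}
By \eqref{eq:flip},
\begin{align*}
[\Lag(Y\setminus P)-\Lag(Y)]+[\Lag(Z\cup P)-\Lag(Z)]&=\sum_{x\in P}\big(F(x)-F_Z(x)\big)-2\langle P,P\rangle\\
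&\le2\langle P,P_0\rangle\le Cab .
\end{align*}
The second bracket is nonnegative by the choice of $Z$. Together with Proposition \ref{prop:gap}(ii), this gives
\begin{equation}\label{eq:gain}
\Lag(Y\setminus P)-\Lag\big(Y\setminus(P\cup S)\big)\le\xi^2:=C\big(ab+v\log n+v^2/L\big)
\end{equation}
for every $S\subset Y\setminus P$ with $|S|\le v$ that lies within distance $\log^2n$ of $Q$.

\textbf{Step 2: $P$ cannot thin out quickly along $\Sigma$.}
Let $\omega(p)=|P\cap B(p,1/4)|$. We claim that
\begin{equation}\label{eq:harnack}
\omega(p)\le C\big(\omega(q)+\xi+s_1\big)\qquad\text{for }p,q\in\Sigma,\ |p-q|\le1/2 .
\end{equation}
Put $s=\min(\omega(p),\lfloor c_1k\rfloor)$. Then $s\ge c\,\omega(p)$, so we may assume $s\ge s_1$. Take a disc $U$ of radius $1/10$ whose center is in $\frac1{100}\mathbb Z^2$ and within $1/100$ of $q$. By (F1) and (F2), Lemma \ref{lem:soft}(b) applies to $U$. So $U$ contains at least $c's$ vertices of $Y$ with $F<t+s$, where we may take $c'\le1$.

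If $\omega(q)\ge c's$ we are done. Otherwise choose a set $S$ of $\lceil c's\rceil-\omega(q)$ of these vertices outside $P$; note that $|S|\le s\le v$. Each of them is adjacent to all of $P\cap B(p,1/4)$. Hence
\[
F_{Y\setminus P}-t\le s-2\omega(p)\le-\omega(p)\quad\text{on }S .
\]
By \eqref{eq:flip} and \eqref{eq:gain}, $(c's-\omega(q))\,\omega(p)\le\xi^2$. This proves \eqref{eq:harnack}.

\textbf{Step 3: closing the estimate.}
Put $y=\xi+s_1$. Iterate \eqref{eq:harnack} along the arcs of Proposition \ref{prop:shape}(iii), at whose far ends $\omega=0$. We find that a cell at $\Gamma$-distance $i$ from $\K_j$ contains at most $C^{i+1}y$ vertices of $P$. Since $i\le2j+1$ on $\B_j$, this gives $b\le Cy$ and $v\le C_3^jy$ for a suitable constant $C_3$. The definition of $\xi$ now yields
\[
y^2\le Cy\big(s_1+a+C_3^j\log n\big)+C\,C_3^{2j}y^2/L .
\]
The last term is at most $Cy^2/\sqrt L$, so $y\le Ca$. The same argument applies to $Z\setminus Y$. Finally, on a cell $Q'$ we have $|F_Z-F|\le2|(Y\triangle Z)\cap N(Q')|$.
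\end{proof}

\subsection{The lists}

\begin{proposition}\label{prop:lists}
For every cell $Q$ one can compute in polynomial time a list of subsets of $X\cap Q$ that contains $Y\cap Q$.
\end{proposition}

\begin{proof}
We put $\emptyset$ and $X\cap Q$ on the list, so we may assume that $Q$ is mixed. To \emph{guess} means to branch over all possibilities. We show that there are polynomially many branches and that one of them produces $Y\cap Q$.

Let $w=\lfloor\log L/(4\log C_3)\rfloor$ and $J=\lceil\sqrt{\log n}\rceil$. Since $L\ge n^\gamma$, we have $c\log n\le w\le\log n$. Guess $t$, the set $\B_{2w}$, and, for each non-mixed neighbor $Q'$ of $\B_{2w-1}$, the common class of the vertices in $N(Q')$. The set $\B_{2w}$ is connected and has $O(w)$ cells, so there are $n2^{O(w)}$ choices. On these non-mixed cells $F$ is now known exactly.

For $j\le w+1$, Lemma \ref{lem:refine} then provides the following \emph{full step}. From an $a$-approximation on $\B_{j+1}$ with $a\ge s_0$, we obtain a $\theta a$-approximation on $\B_j$ using $M^{Cj}$ guesses.

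\textbf{Step 1: an $e^{CJ}$-approximation on $\B_J$.}
If $k<e^{\sqrt{\log n}}$, the zero function will do. Otherwise guess $\C\cap\B_{2w}$, which costs $2^{O(w)}$ choices. Apply one full step to the zero function, with a small constant $\theta$, to obtain a $c_1k/2$-approximation $g_0$ on $\B_w$.

Choose a constant $K\ge C_3$ such that $K^w\ge n$, and put $a_j=K^js_1$. We construct $a_j$-approximations on $\K_j$ for $j=w,w-2,\dots$, beginning with the zero function on $\K_w$.

Given an $a_j$-approximation on $\K_j$, compute $F_Z$ as above. The mixed neighbors of $\K_{j-2}$ belong to $\B_j$, and by Proposition \ref{prop:shape}(ii) they are within bounded $\Gamma$-distance of $\K_j$. By Proposition \ref{prop:interior}, $F_Z$ is a $C_4a_j$-approximation on them, for some constant $C_4\ge1$. Apply Lemma \ref{lem:refine} with $\theta=1/(C_4K^2)$ to the cells of $\K_{j-2}$. This gives an $a_{j-2}$-approximation on $\K_{j-2}$.

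Since $\K_{j-2}$ has boundedly many cells, each stage has boundedly many branches. All stages together have $2^{O(w)}$. Stop when $j\in\{J,J+1\}$. A final application of Proposition \ref{prop:interior} gives an approximation on $\B_J$ with error at most $C_2^{2j+2}a_j\le e^{CJ}$.

\textbf{Step 2: the exact labels.}
Apply $J$ full steps, each of which replaces the error bound $a$ by $\max(\theta a,s_0)$. If the constant $\theta$ is small, we arrive at an $s_0$-approximation $g$ on $Q$. The number of guesses is $2^{O(J^2)}=n^{O(1)}$.

The class of a vertex of $Q$ with $|g-t|>s_0$ is given by the sign of $g-t$. By Proposition \ref{prop:gap}(i), at most $2\kappa s_0=O(\log n)$ vertices of $Q$ remain. We list all their labelings, and abandon any branch in which more remain.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{main}}
With probability at least $1-2n^{-3}$ the sample is typical and has the property in Lemma \ref{lem:soft}. On this event, Propositions \ref{prop:lists} and \ref{prop:dp} solve \eqref{Pm} for every $m\in[\alpha n,(1-\alpha)n]$. This proves (1).

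Let $S$ be the smaller side of an optimal Cheeger or ratio cut. Comparison with a bisection by a vertical line gives $\cut(S)/|S|\le Ck/L$. By Lemma \ref{lem:iso}, this forces $|S|\ge\alpha_0n$ for a constant $\alpha_0>0$ that depends only on $D$ and $\rho$. Apply (1) with $\min(\alpha,\alpha_0)$ in place of $\alpha$, and select the best $m$ for each objective in \eqref{P1}. This proves (2). \qed

\section{Cheeger cuts in any dimension}\label{sec:anyd}

The proof of Theorem \ref{main2} uses two known results.

First, given a set of vertices $V$, one can minimize $\cut(S)/|S|$ over nonempty $S\subset V$ in polynomial time by parametric maximum flow \cite{GGT,LR}.

Second, let $\veps_n$ be as in Theorem \ref{main2}, and let $Y_n$ be the smaller side of an optimal Cheeger cut of $\G_n$. Then almost surely every subsequence has a further subsequence along which
\begin{equation}\label{eq:consistency}
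\frac1n\sum_{x\in Y_n}\delta_x\rightharpoonup\nu|_A\quad\text{for some solution $A$ of \eqref{P2}.}
\end{equation}
This is the consistency theorem of \cite{GSBLB}, in the form of \cite[Theorem 2.2]{MP}.

The algorithm takes the finest dyadic grid in which at most $\log_2n$ cubes contain points of $X_n$. For each union $O$ of these cubes with $|X_n\cap O|\le n/2$, it minimizes $\cut(S)/|S|$ over nonempty $S\subset X_n\cap O$. It returns the best set found. There are at most $n$ such unions, and the output is optimal as soon as one of them contains $Y_n$.

Weak convergence alone would allow $Y_n$ to have stray points in every cube. A density estimate of De Giorgi type rules this out.

\begin{lemma}\label{lem:density}
For a typical sample, every $x\in Y_n$ satisfies $|Y_n\cap B(x,r)|\ge cnr^d$ for $\veps_n\le r\le1$.
\end{lemma}

\begin{proof}
We use the dilated coordinates and write $Y$ for $Y_n$. Let $h=\cut(Y)/|Y|$, so that $h\le Ck/L$. For $P\subset Y$, optimality gives $\cut(Y\setminus P)\ge h|Y\setminus P|$. This is equivalent to
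\begin{equation}\label{eq:inward}
\cut(P)\le2\langle P,Y\setminus P\rangle+h|P| .
\end{equation}
Put $V(r)=|Y\cap B(x,r)|/k$. The choice $P=\{x\}$ shows that $V(1)\ge c$.

For $1\le r\le L$, apply \eqref{eq:inward} to $P=Y\cap B(x,r')$ and average over $r'\in[r,2r]$. A given edge is separated only for $r'$ in an interval of length at most one. So some $r'$ has $\cut(P)\le Ck^2V(2r)/r$. By Lemma \ref{lem:iso}, either $V(2r)\ge cL^d$ or
\[
V(2r)\ge c\,r\,V(r)^{(d-1)/d}.
\]
For a small constant $\delta$, it follows that $V(r)\ge\delta r^d$ implies $V(2r)\ge\delta(2r)^d$. Induction proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Almost surely the sample is typical for all large $n$, the statement \eqref{eq:consistency} holds, and $|X_n\cap O|/n\to\nu(O)$ for every finite union $O$ of dyadic cubes. Suppose that the algorithm nevertheless fails for infinitely many $n$. Pass to a subsequence of these $n$ satisfying \eqref{eq:consistency}. Then $\nu(A)<1/2$ by hypothesis.

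Let $A^*$ be the compact set of all subsequential limits of points $x_n\in Y_n$. Lemma \ref{lem:density} gives $\nu(A\cap B(x,r))\ge cr^d$ for $x\in A^*$ and $0<r\le1$. By the Lebesgue density theorem, $\nu(A^*\setminus A)=0$. Hence some finite union $O$ of dyadic cubes contains a neighborhood of $A^*$ and has $\nu(O)<1/2$.

For large $n$ in the subsequence we have $Y_n\subset O$ and $|X_n\cap O|\le n/2$, and the grid used by the algorithm refines the cubes of $O$. So the algorithm succeeds for these $n$, a contradiction.
\end{proof}

\end{document}
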